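# A CONVERGENCE PROOF OF A GENERALIZED REDUCED GRADIENT METHOD (GRGS) FOR DEGENERATE NONLINEAR PROGRAMS WITH AN ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** — *Convergence proofs for the generalized reduced gradient method with nonlinear constraints assume nondegeneracy. We replace this assumption by a local error bound on the constraints. The bound holds for linear constraints, under the Mangasarian–Fromovitz condition, and under the constant rank condition. With a new pivoting rule and a bound on the steps, the method remains feasible, changes at most m + 1 variables per step for m equations, and has only Kuhn–Tucker cluster points. The data need only be continuously differentiable. Examples show that Abadie's constraint qualification would not suffice, that a basis chosen from derivatives at the current point may allow no progress, and that GRGS without basis updates can fail from an open set of feasible starting points of a nondegenerate problem.*

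## 1. INTRODUCTION

The generalized reduced gradient method of Abadie and Carpentier [2] underlies widely used codes ([4], [9]). Smeers [14] proved the convergence of a modified form of GRGS, the version that moves one nonbasic variable at a time. His proof assumes that every feasible point has a nonsingular basis whose variables lie strictly between their bounds. As far as we know, the later published proofs for nonlinear constraints (see [12]) also assume nondegeneracy.

Degeneracy is common, and with nonlinear constraints it causes a difficulty that the simplex method does not have. A basic variable at a bound may have a zero entry in the entering column and still be driven out of its interval by curvature. The step is then blocked, and the blocking entry cannot serve as a pivot. It is not even evident that some other basis would allow progress.

We show that a local error bound is enough to overcome this difficulty. The variables to be moved are selected during the Newton iterations that restore feasibility, by pricing the residual. Near a feasible point that is not a Kuhn–Tucker point, the error bound keeps the resulting pivots away from zero, so no pivot tolerance or determinant is needed.

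Theorem 1 proves convergence under the error bound alone, for a method whose steps are grouped in rounds of bounded radius. Under the Mangasarian–Fromovitz condition, Theorem 2 dispenses with the rounds and leaves the GRGS subproblem unchanged. Section 5 gives three negative results.

Several ingredients come from earlier work. The linear algebra in our rule is the active set method for bounded least squares ([10], [15]), which Leichner, Dantzig and Davis [11] used against degeneracy in linear programming. Newton methods for constrained equations under an error bound are studied in [5]. Changes of basis during restoration already occur in [2].

The closest convergence results are the following. For linear constraints, Tseng and Yun [16] use steps in $m+1$ variables without nondegeneracy; see [7] for the classical reduced gradient theory. Birgin and Martínez [3] allow nonlinear constraints that do not couple the blocks of variables. The feasible method of Wright and Tenny [18] allows coupling, but may move all the variables.

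## 2. THE GENERALIZED REDUCED GRADIENT METHOD

The problem is

$$\operatorname{Max} f(X)\quad\text{s.t.}\quad g(X)=0,\quad A\le X\le B, \tag{1}$$

where $f:R^N\to R$ and $g:R^N\to R^m$ are continuously differentiable, and the bounds are finite with $A_j<B_j$. The feasible set $F$ is assumed nonempty. Vector norms are Euclidean and matrix norms are spectral.

For $A\le X\le B$, let $D(X)$ be the cone of vectors $d$ with $d_j\ge0$ if $X_j=A_j$ and $d_j\le0$ if $X_j=B_j$. A feasible $X$ is a *Kuhn–Tucker point* if some row vector $u$ satisfies $(f'(X)-ug'(X))d\le0$ for all $d\in D(X)$. By Farkas' lemma, this fails exactly when there is a vector $d$ with

$$d\in D(X),\qquad g'(X)d=0,\qquad f'(X)d=1. \tag{2}$$

A *basis* at a feasible point $\mathring X$ is a set of $m$ variables $y$ for which $\partial g/\partial y$ is nonsingular. We allow basic variables to be at their bounds. The remaining variables $x$ have the reduced gradient $v=f_x-f_yg_y^{-1}g_x$.

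An index $j$ is *eligible* for $v$ if $v_j>0$ and the variable is below its upper bound, or $v_j<0$ and it is above its lower bound. The original GRGS takes an eligible $s$ with largest $|v_s|$, puts $h=e_s\operatorname{sign}v_s$, and solves

$$\operatorname{Max} f(x,y)\quad\text{s.t.}\quad (x,y)\in F,\quad x=\mathring x+\theta h,\quad\theta\ge0. \tag{3}$$

Thus at most $m+1$ variables change. Smeers weights $|v_j|$ by the distance to the bound being approached, and rebuilds the basis by a rule involving largest subdeterminants.

## 3. AN ERROR BOUND ASSUMPTION AND SOME MODIFICATIONS FOR GRGS

**Assumption :** For every $X^*\in F$ there is $\kappa>0$ such that

$$\operatorname{dist}(X,F)\le\kappa\|g(X)\| \tag{4}$$

for all $X$ near $X^*$ with $A\le X\le B$.

This property is also called metric subregularity. It holds if $g$ is affine [6], and under the constant rank condition [8]. It also holds [13] under the Mangasarian–Fromovitz condition, which for (1) reads

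$$g'(X^*)D(X^*)=R^m. \tag{5}$$

Nondegeneracy implies (5). The Assumption does not require $g'$ to have rank $m$.

We add a variable $z$, with index $0$, for the level of the objective. Put

$$G(z,X)=(f(X)-z,\ g(X))\in R^{m+1}.$$

The Jacobian of $G$ depends only on $X$ and is written $J(X)$. A set $S\subset\{0,\dots,N\}$ is *independent at $X$* if the corresponding columns of $J(X)$ are linearly independent. Such a set has at most $m+1$ elements.

Independent sets are related to (3) as follows. Let $T\subset\{1,\dots,N\}$ be independent at a feasible point $Y$ that is not a Kuhn–Tucker point, and let $g'(Y)$ have rank $m$. Then $N>m$ by (2). Deleting the row of $f$ lowers the rank of the columns in $T$ by at most one, so some basis contains all of $T$ except at most one index. Hence:

**(B)** *Every feasible point that differs from $Y$ only in $T$ is feasible for (3), for that basis and some $h=\pm e_s$.*

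The following procedure replaces the construction of updated bases.

**Procedure $R(Y,S,t)$.** The data are a point $Y\in F$, a set $S\subset\{1,\dots,N\}$ independent at $Y$, and a number $t>0$. Put

$$J=J(Y),\qquad C=[f(Y)+t,\infty)\times[A,B],\qquad W=(f(Y)+t,\ Y).$$

Thus $\|G(W)\|=t$. Within the procedure, bounds and eligibility refer to the box $C$.

(a) If $G(W)=0$, stop. Otherwise define $q(Z)=G(W)+J(Z-W)$ and start from $Z=W$.

(b) Minimize $\|q(Z)\|$ over $C$, varying only the components of $Z$ in $S$. Then delete from $S$ the indices whose variables are at a bound.

(c) If $\|q(Z)\|\le\frac14\|G(W)\|$, go to (d). Otherwise put $v=-J^Tq(Z)$. If no index is eligible for $v$, the procedure *fails*. If some index is eligible, add to $S$ an eligible $s$ with largest $|v_s|$ and return to (b).

(d) If $\|G(Z)\|>\frac12\|G(W)\|$, the procedure *fails*. Otherwise put $W=Z$ and return to (a).

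A passage from (a) to (d) is a *Newton step*, and an addition in (c) is a *pivot*. The procedure uses a single Jacobian, and one evaluation of $f$ and $g$ per Newton step. It *succeeds* if it never fails. As usual for a Newton restoration, its result is then the last point or the limit.

**Lemma 1 :** *The set $S$ remains independent at $Y$, and each Newton step executes (b) at most $P=4^{N+1}$ times. If the procedure succeeds, the points $W$ converge to some $(\bar z,\bar Y)$ with $\bar Y\in F$ and $f(\bar Y)\ge f(Y)+t$.*

*In that case, let $T$ be the set of indices $j\ge1$ such that $\bar Y_j$ is strictly between its bounds, and either $\bar Y_j\ne Y_j$ or $j$ belongs to the initial $S$. Then $T$ is contained in one of the sets $S$ of the run.*

**Proof :** After (b) the variables in $S$ are strictly between their bounds, so $q(Z)$ is orthogonal to their columns. It is not orthogonal to the column of an eligible index. Hence a pivot preserves independence. The minimizer in (b) therefore exists and is unique.

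After (b), each variable is in $S$, at one of its two bounds, or at its initial value. Within one Newton step this classification determines $\|q(Z)\|$, which strictly decreases after each pivot. So no classification recurs, and the bound $P$ follows.

Each execution of (b) changes $q$ by at most $2\|G(W)\|$. There are finitely many independent sets, so it changes $Z$ by at most a constant times $\|G(W)\|$. In a successful run $\|G(W)\|$ is at least halved at each Newton step. The points $W$ therefore converge to a zero of $G$ in $C$.

Finally, each $j\in T$ has been in $S$ at some time, and a variable that has left $S$ stays at a bound until it returns. For the last $W$, or for all sufficiently late $W$, the variables in $T$ are off their bounds. They are then all in $S$. ∎

The steps of the method are grouped in *rounds*. If $X$ is the point at which the current round began, put

$$S(Y)=\{j\mid Y_j\notin\{X_j,A_j,B_j\}\}.$$

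The modified method is the following.

(0) Take $X\in F$.

(i) Put $\rho=1$.

(ii) Begin a round with $Y=X$.

(iii) Apply these tests in order.

- If $Y$ is a Kuhn–Tucker point, stop.
- If $f(Y)\ge f(X)+\rho^2$, *accept* the round, put $X=Y$ and return to (i).
- If $\|Y-X\|=\rho$, or $S(Y)$ is not independent at $Y$, *reject* the round, halve $\rho$ and return to (ii).

(iv) Run $R(Y,S(Y),t)$ for $t=\rho,\rho/2,\dots$ until it succeeds with a result $\bar Y$ such that $\|\bar Y-X\|\le\rho$ and every variable with $\bar Y_j\ne Y_j$ is strictly between its bounds. Put $T=S(Y)\cup\{j\mid\bar Y_j\ne Y_j\}$.

(v) Replace $Y$ by a solution of

$$\operatorname{Max} f(Y')\quad\text{s.t.}\quad Y'\in F,\quad Y'_j=Y_j\ \ (j\notin T),\quad\|Y'-X\|\le\rho, \tag{6}$$

and return to (iii).

The set $T$ in (iv) is the set of Lemma 1, so it is independent at $Y$. Step (v) thus changes at most $m+1$ variables. If $g'(Y)$ has rank $m$, then by (B) the new point is feasible for a GRGS subproblem (3). The objective strictly increases, because $\bar Y$ is feasible for (6).

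## 4. CONVERGENCE PROOF

In Lemmas 2 to 4, $X^*$ is a feasible point that satisfies (4) and is not a Kuhn–Tucker point. Put $Z^*=(f(X^*),X^*)$ and $J^*=J(X^*)$. Let $2\beta$ be the smallest positive number among the $X_j^*-A_j$ and the $B_j-X_j^*$.

**Lemma 2 :** *There are $\mu>0$ and $0<\delta<\beta$ with the following property. If $Z$ lies in a box $C=[c,\infty)\times[A,B]$ and $\|Z-Z^*\|\le\delta$, then some feasible direction $p$ of $C$ at $Z$ satisfies*

$$\|p\|\le\mu\|G(Z)\|,\qquad\|G(Z)+J^*p\|\le\tfrac18\|G(Z)\|. \tag{7}$$

**Proof :** Write $Z=(z,X)$, and let $X+a$ be a point of $F$ nearest to $X$. Then $a\in D(X)$ and $\|a\|\le\delta$. Take $\delta$ so small that (4) applies and $\|g'-g'(X^*)\|\le1/(8\kappa)$ within $2\delta$ of $X^*$. Since $g(X+a)=0$, we obtain

$$\|a\|\le\kappa\|g(X)\|,\qquad\|g(X)+g'(X^*)a\|\le\tfrac18\|g(X)\|. \tag{8}$$

Let $d$ satisfy (2) at $X^*$. As $\delta<\beta$, we have $D(X^*)\subset D(X)$. Define

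$$e=f(X)-z+f'(X^*)a,\qquad p=(e^+,\ a+e^-d),$$

where $e^\pm=\max(\pm e,0)$. Then $p$ is a feasible direction.

The first component of $G(Z)+J^*p$ is $e+e^--e^+=0$, and the others form the vector $g(X)+g'(X^*)a$. This proves (7) with $\mu=\kappa+(1+\|d\|)(1+\kappa\|f'(X^*)\|)$. ∎

The next lemma is the central one. Although the procedure does not know $X^*$, it never selects a set of columns that becomes dependent there. Put

$$\Lambda=\|J^*\|+1,\qquad\gamma=\frac1{4\mu\sqrt{N+1}}.$$

Let $2\sigma>0$ be the minimum of the least singular values of the matrices $J_S^*$, over the nonempty sets $S$ independent at $X^*$.

**Lemma 3 :** *There are $\eta>0$ and $K$ with the following property. Let $Y\in F$, $\|Y-X^*\|\le\eta$, $0<t\le\eta$, and let $S$ be independent at $X^*$. Then $S$ is independent at $Y$, and:*

1. *$R(Y,S,t)$ succeeds, and all its points lie within $Kt$ of its first point;*
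2. *all its sets $S$ are independent at $X^*$;*
3. *its first $i$ Newton steps contain at most $N+i(1+3\Lambda^2/\gamma^2)$ pivots.*

**Proof :** Put $K_1=2P/\sigma$ and $K=2K_1$. Choose $\omega>0$ with

$$\omega\le\min\Big\{1,\ \sigma,\ \frac1{64K_1},\ \frac1{16\mu}\Big\},\qquad\omega\,(1+\Lambda/\sigma)<\gamma. \tag{9}$$

Reduce $\delta$ so that $\|J(X)-J^*\|\le\omega$ whenever $\|X-X^*\|\le\delta$. Let $U$ be the closed ball of radius $\delta$ about $Z^*$.

Choose $\eta\le\delta$ so small that $\gamma\eta/\Lambda^2\le\beta$, and that, for all $Y$ and $t$ as in the statement, every point within $Kt$ of $(f(Y)+t,Y)$ lies in $U$. With $J=J(Y)$ we then have

$$\|G(Z)-G(W)-J(Z-W)\|\le2\omega\|Z-W\|\qquad(Z,W\in U). \tag{10}$$

If $S$ is nonempty and independent at $X^*$, the least singular value of $J_S$ is at least $2\sigma-\omega\ge\sigma$. In particular $S$ is independent at $Y$.

We prove 1 and 2 by induction along the run. Suppose that no failure has occurred and that all sets so far are independent at $X^*$. Write $r=\|G(W)\|$. Each execution of (b) moves $Z$ by at most $2r/\sigma$, so by Lemma 1

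$$\|Z-W\|\le K_1r. \tag{11}$$

The successive values of $r$ are at most $t,t/2,t/4,\dots$. All points so far therefore lie within $Kt$ of the first, and hence in $U$.

*An eligible index exists.* Suppose that (c) finds $\|q\|>r/4$, where $q=q(Z)$. By (9), (10) and (11),

$$\|G(Z)-q\|\le2\omega K_1r\le\tfrac18\|q\|.$$

In particular $\|G(Z)\|\le2\|q\|$. The direction $p$ of Lemma 2 then satisfies $\|p\|\le2\mu\|q\|$ and

$$\|q+Jp\|\le\|q-G(Z)\|+\|G(Z)+J^*p\|+\omega\|p\|\le\big(\tfrac18+\tfrac14+\tfrac18\big)\|q\|.$$

Hence $v^Tp=-q^TJp\ge\frac12\|q\|^2$. Since $p$ is a feasible direction, every index with $v_jp_j>0$ is eligible. Thus (c) does not fail, and the chosen index satisfies

$$|v_s|\ge\frac{\|q\|^2}{2\sum_j|p_j|}\ge\gamma\|q\|. \tag{12}$$

*The enlarged set is independent at $X^*$.* Otherwise $J^*e_s=J^*\lambda$ for a vector $\lambda$ supported in $S$, with $\|\lambda\|\le\Lambda/\sigma$. Since $v$ vanishes on $S$,

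$$|v_s|=|q^TJ(e_s-\lambda)|=|q^T(J-J^*)(e_s-\lambda)|\le\omega(1+\Lambda/\sigma)\|q\|.$$

This contradicts (9) and (12).

*The test in (d) is passed.* At that point $\|G(Z)\|\le r/4+2\omega K_1r\le r/2$. This completes the induction.

It remains to count the pivots. A variable leaves $S$ only at a bound, and variable $0$ starts at its bound. So at most $N$ pivots of the whole run bring in a variable that is not at a bound.

In any other pivot the entering variable has room at least $\beta$ in the direction of $v_s$. It can therefore be moved by $\tau=\gamma\|q\|/\Lambda^2$. By (12), the following execution of (b) leaves a squared residual of at most

$$\|q\|^2-2\tau\gamma\|q\|+\tau^2\Lambda^2=(1-\gamma^2/\Lambda^2)\|q\|^2.$$

If one Newton step contains $n\ge1$ such pivots, the test before the last of them gives $(1-\gamma^2/\Lambda^2)^{n-1}>1/16$. Hence $n\le1+3\Lambda^2/\gamma^2$. ∎

The bound on the pivots involves neither the number of bases nor their condition numbers.

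**Lemma 4 :** *There is $\rho^*>0$ such that no round with $\|X-X^*\|\le\rho^*$ and $\rho\le\rho^*$ is rejected.*

**Proof :** Put $\rho^*=\min\{\eta/2,\sigma\}$. Throughout such a round, $\|Y-X^*\|\le\eta$ and $t\le\eta$.

Initially $S(Y)$ is empty. If $S(Y)$ is independent at $X^*$, then so is the set $T$ of step (iv), by Lemmas 1 and 3. The new point $Y'$ satisfies $S(Y')\subset T$. By induction all these sets are independent at $X^*$, and hence at the current point. So the round is not rejected for dependence.

The vector $Y'-Y$ is supported in $T$, and $g$ vanishes at both points. Therefore

$$\big\|\big(f(Y')-f(Y),\,0\big)-J^*\,(0,\ Y'-Y)\big\|\le\omega\|Y'-Y\|.$$

Since $f(Y')>f(Y)$, this gives

$$f(Y')-f(Y)\ge(2\sigma-\omega)\|Y'-Y\|\ge\sigma\|Y'-Y\|.$$

Adding these inequalities along the round, we get $f(Y)-f(X)\ge\sigma\|Y-X\|$. If $\|Y-X\|=\rho$, the gain is at least $\sigma\rho\ge\rho^2$, and the rejection test is not reached. ∎

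**Theorem 1 :** *Let $f$ and $g$ be continuously differentiable, and let the error bound (4) hold at every feasible point. Then the method (0)–(v) is well defined from every feasible starting point. Each step (v) preserves feasibility, increases $f$ and changes at most $m+1$ variables.*

*Either the method stops at a Kuhn–Tucker point, or it accepts infinitely many rounds. In the latter case, every cluster point of the points visited in the accepted rounds is a Kuhn–Tucker point.*

**Proof :** 1) *Step (iv) needs finitely many values of $t$.* At that step $Y$ is not a Kuhn–Tucker point, $S(Y)$ is independent at $Y$, and $\|Y-X\|<\rho$. Apply Lemma 3 with $X^*=Y$. For small $t$ the procedure succeeds, with $\|\bar Y-Y\|\le Kt$. If $t$ is small enough, $\bar Y$ stays in the ball and no variable reaches a bound different from $Y_j$.

2) *Each round is finite.* In (6), every variable outside $T$ is fixed at $X_j$, $A_j$ or $B_j$. For given $X$ and $\rho$ there are thus at most $4^N$ different problems (6). Their optimal values strictly increase along the round, so none occurs twice.

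3) *Finitely many rounds are rejected at each $X$.* This is Lemma 4 with $X^*=X$.

4) *Cluster points.* Suppose that the method does not stop. Let $X^k$ and $\rho_k$ be the starting point and radius of the $k$-th accepted round. Since $f(X^{k+1})\ge f(X^k)+\rho_k^2$ and $f$ is bounded on $F$, we have $\rho_k\to0$.

The points of round $k$ lie within $\rho_k$ of $X^k$. So a cluster point $X^*$ of the visited points is feasible and is a cluster point of $\{X^k\}$. If it were not a Kuhn–Tucker point, Lemma 4 would give $\rho_k\ge\min\{1,\rho^*/2\}$ for infinitely many $k$, a contradiction. ∎

If $g$ is real analytic, it suffices in (v) to maximize over the connected component of $\bar Y$ in the feasible set of (6). These sets are compact and semianalytic, so they have finitely many components. Part 2 of the proof then applies to the components, and the rest is unchanged.

The reason for using rounds is that a single step need not make uniform progress. Consider the maximization of $w$ subject to

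$$a+b=\min(w,0)^2,\qquad0\le a,b\le2,\qquad|w|\le1.$$

Adjusting $a$ and $b$ shows that (4) holds. The origin is not a Kuhn–Tucker point, and both (5) and the constant rank condition fail there. From a feasible point with $a,b>0$, every feasible change of two variables leaves $w$ negative, however close the point is to the origin.

The rounds can be omitted if additional variables may be moved onto their bounds, or if (5) holds. For the second case, let $R'$ be the procedure $R$ in which every bound $A_j$ or $B_j$ within $\sqrt t$ of $Y_j$ is first replaced by $Y_j$. Lemma 1 applies to $R'$ with these tightened bounds.

**Theorem 2 :** *Let $f$ and $g$ be continuously differentiable. Consider either of the following iterations from a feasible point $Y$ that is not a Kuhn–Tucker point.*

*(I) Assume (4) at every feasible point. Run $R(Y,\emptyset,t)$ for $t=1,\frac12,\dots$, and move to the result of the first success. Apart from variables moved onto a bound, at most $m+1$ variables change.*

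*(II) Assume (5) at every feasible point. Run $R'(Y,\emptyset,t)$ for $t=1,\frac12,\dots$ until it succeeds with every changed variable strictly between its tightened bounds. Choose by (B) a basis and a direction $h=\pm e_s$ for which $\bar Y$ is feasible for (3). Move to a solution of (3).*

*Each iteration is well defined. If it never reaches a Kuhn–Tucker point, all cluster points of its iterates are Kuhn–Tucker points.*

**Proof :** The count of changed variables in (I), and the applicability of (B) in (II), follow from Lemma 1.

Let $X^*\in F$ not be a Kuhn–Tucker point. It suffices to find a value $t^*=2^{-i}$ that is acceptable at all feasible $Y$ near $X^*$. Indeed, the case $X^*=Y$ then shows that the iteration is well defined. Moreover, every iteration near $X^*$ gains at least $t^*$, so $X^*$ cannot be a cluster point.

In case (I), any $t^*=2^{-i}\le\eta$ will do by Lemma 3.

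In case (II), choose preimages in $D(X^*)$ of the positive and negative unit vectors of $R^m$. Their nonnegative combinations give, for every $X$, a vector $a\in D(X^*)$ with

$$g'(X^*)a=-g(X),\qquad\|a\|\le\kappa\|g(X)\|,$$

for some constant $\kappa$. Use this vector in (8). The direction $p$ of Lemma 2 then lies in $[0,\infty)\times D(X^*)$.

Require also $\eta+\sqrt\eta<\beta$. Only bounds active at $X^*$ can then be tightened, and every interval keeps length at least $\beta$. No point of $U$ touches the other bounds. Hence $p$ is a feasible direction of the tightened box, and the proof of Lemma 3 applies to $R'$ without change.

Fix $t^*=2^{-i}\le\eta$, and let $\|Y-X^*\|\le\min\{\eta,\sqrt{t^*}\}$. Every bound active at $X^*$ is replaced by $Y_j$, and $\bar Y$ touches none of the others. So every changed variable is strictly between its tightened bounds, and $t^*$ is acceptable. ∎

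## 5. LIMITS ON THE CHOICE OF THE BASIS

We first show that the error bound cannot be replaced by Abadie's constraint qualification [1], which asks that the tangent cone of $F$ equal the linearized cone.

**Proposition 1 :** *For every $n\ge4$ there is a polynomial problem with two equations and $n+1$ variables that has the following properties. Abadie's qualification holds at the origin, and every other feasible point is nondegenerate. The origin is not a Kuhn–Tucker point, but every other feasible point differs from it in all variables, $n$ of which are strictly between their bounds.*

**Proof :** Fix $1/n<\alpha<1/(n-1)$. Maximize $w$ subject to

$$\sum_{i=1}^n x_i=w^2,\qquad\sum_{i=1}^n x_i^2=\alpha w^4,\qquad0\le w\le1,\qquad0\le x_i\le2.$$

For each $0<w\le1$ the equations have a solution, since $\alpha>1/n$. In every such solution all $x_i$ are positive, for otherwise $\sum x_i^2\ge w^4/(n-1)$. They are also at most $1$, and they are not all equal. Two unequal ones form a basis strictly between the bounds.

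At the origin, both the tangent cone and the linearized cone are the nonnegative $w$-axis, along which the objective increases. ∎

Our procedure evaluates the constraints at trial points before it settles on a basis. Derivatives at the current point cannot efficiently replace this information.

**Proposition 2 :** *For all $m\ge1$ and $k\ge2$ there are $2^m$ polynomial problems with $m$ equations, satisfying (5) at every feasible point, for which the origin is feasible and is not a Kuhn–Tucker point, and for which the following holds.*

*Let a deterministic rule choose the basis and $h=\pm e_s$ in (3) from the current point, the bounds, the derivatives of order less than $k$ at that point, and the record of previous steps. Started at the origin, it stays there for at least $2^m-1$ steps on one of these problems. If it ignores the record, it stays there forever on all but at most one of them.*

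**Proof :** For $\varepsilon\in\{-1,1\}^m$, maximize $w-\sum_i(a_i+b_i)$ subject to

$$a_i-b_i=\varepsilon_iw^k\quad(i=1,\dots,m),\qquad0\le w\le1,\qquad0\le a_i,b_i\le2.$$

At a feasible point $|a_i-b_i|\le1$, so each difference can be both increased and decreased within the bounds. This proves (5). At the origin the unit vector of $w$ satisfies (2), and the derivatives of order less than $k$ do not depend on $\varepsilon$.

A feasible point with $w>0$ has $a_i>0$ when $\varepsilon_i=1$, and $b_i>0$ when $\varepsilon_i=-1$. Unless the $m+1$ free variables of (3) are exactly $w$ and these variables, (3) forces $w=0$, and its unique solution is the origin.

Each choice therefore works for at most one $\varepsilon$. As long as the rule remains at the origin, its choices do not depend on $\varepsilon$. Both claims follow. ∎

Finally, Smeers [14, Section 6] suggested that updated bases might be dropped if the sequence of bases behaves well. The next example shows that even a constant basis is not enough. Unlike the zigzagging example of Wolfe [17], it involves no approach to a bound.

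**Proposition 3 :** *The problem*

$$\operatorname{Max}\ 2x_1+x_2-\tfrac12(x_1+y)^2\quad\text{s.t.}\quad x_1+x_2+y^2=0,\quad|x_1|\le2,\quad|x_2|\le3,\quad|y|\le9$$

*has a concave objective and is nondegenerate. Start GRGS with basis $\{y\}$ at any feasible point with $x_1>-1$, $x_2>0$ and $y>0$, using the original selection rule or that of Smeers.*

*At every iterate this basis is nonsingular, and $y$ is the variable farthest from its bounds. If the basis is kept, the iterates converge to the origin, which is not a Kuhn–Tucker point.*

**Proof :** If $x_1$ or $x_2$ is strictly between its bounds, it can serve as the basis. Otherwise $y^2\in\{1,5\}$, and $y$ can. So the problem is nondegenerate.

Write $a=-x_1$ and $c=x_2$, so that $a=c+y^2$. With $a$ fixed, the objective is $-a-y^2-\frac12(y-a)^2$. It is strictly concave in $y$, and its maximum is at

$$y=a/3,\qquad c=a-a^2/9. \tag{13}$$

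With $c>0$ fixed, the objective is a function $\psi(y)$ with

$$\psi'(y)=c-(5+2c)y+3y^2-2y^3,\qquad\psi''(y)=-5-2c+6y-6y^2<0.$$

Since $\psi'(0)>0>\psi'(c/4)$, its maximum satisfies

$$0<y<c/4,\qquad c<a<c+c^2/16. \tag{14}$$

In both cases the old and new values of $y$ are positive, and the moving nonbasic variable is monotone in $y$ for $y>0$. The maximum therefore lies on the side allowed by $\theta\ge0$ in (3).

After a step, the reduced gradient of the variable just moved is zero. That of the other is not, because the only Kuhn–Tucker point off the bounds has $y=-1/2$. So the two kinds of step alternate.

After the first step $0<a<17/16$. Each pair of steps (13), (14) replaces $a$ by a positive number smaller than $a-7a^2/144$. Hence no bound is reached, $y$ remains positive, and $a$, $c$ and $y$ tend to zero.

At the origin $f'=(2,1,0)$ and $g'=(1,1,0)$, so the Kuhn–Tucker conditions fail. ∎

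In this example the column of $y$ in $J$ vanishes at the limit. Part 2 of Lemma 3 excludes exactly this behavior.

## 6. CONCLUDING REMARKS

The proof in [14] rests on nondegeneracy and on the updating of the basis. Theorem 1 shows that the first can be reduced to an error bound, and Proposition 3 shows that the second cannot simply be omitted. The procedure $R$ deals with both at once: the residual identifies the variables needed to get past a degenerate point, and the error bound makes their columns independent in the limit.

Variant (I) of Theorem 2 is the closest to an implementation. It needs only function values, one Jacobian per iteration, and bounded linear least squares problems in at most $m+1$ variables. None of the constants $\kappa$, $\gamma$, $\sigma$ has to be known.

The results have limits. They assume exact arithmetic and exact restoration of feasibility. We have bounded the number of pivots in terms of the number of Newton steps, locally, but we have proved no rate for the outer iteration. The radius $\eta$ given by the proof may be very small, and our only general bound on the length of a round is $4^N$. We do not know whether rounds of polynomial length suffice under the error bound alone.
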